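# Monotone decision trees from additive scores and quasi-monotone trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Any $N$ examples can be fitted by a decision tree with $N$ leaves, but a tree that must also be monotone may need $2^{N/2}$. We show that this exponential cost never occurs for data that agree with an additive monotone score. Such data always have a monotone tree of quasi-polynomial size, whatever the number of attributes and however small the margin. More generally, if the classes are ordered by a sum of any number of monotone or quasi-monotone trees of depth $r$, then a single monotone tree with $2^{r^2(\log N)^{O(1)}}$ leaves fits the data. A deterministic algorithm finds it from the examples alone, in comparable time. In particular, shallow quasi-monotone trees can be repaired at quasi-polynomial cost. We prove that polynomial cost is impossible, and that repairing a small but deep quasi-monotone tree can require exponentially many leaves.

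## 1 Introduction

In monotone classification the attributes and classes are linearly ordered. The classifier must preserve the order on the whole input space, not only on the examples. For decision trees this can be very expensive.

Arrange $q^2$ Boolean attributes in a square. For each row take an example of class 1 with ones in that row only. For each column take an example of class 0 with zeros in that column only. A leaf at depth less than $q$ has an untested row and an untested column. It therefore contains a point above an example of class 1 and a point below an example of class 0. So every monotone tree for these $N=2q$ examples has at least $2^{N/2}$ leaves. The basic questions are which datasets have small monotone trees and how such trees can be found.

Ben-David [3] proposed a splitting criterion that discourages violations of monotonicity. Makino *et al.* [12] and Potharst, Bioch and Petter [15] gave algorithms that exclude them; see the survey [16]. Makino *et al.* first build a *quasi-monotone* tree, which need only preserve the order across data points, and then repair it. Potharst, Bioch and van Dordregt [14] extended quasi-monotone trees to $k$ classes and proposed them as a starting point for monotone induction. They observed comparable sizes for the two kinds of tree in experiments, and left the complexity of generating them open.

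General results on trees do not answer these questions. The quasi-polynomial algorithm of Ehrenfeucht and Haussler [7] need not return a monotone tree, even if the target is monotone. Lower bounds for learning such targets are given in [5]. Converting an ensemble into an equivalent tree [17] preserves monotonicity, but already the majority of $n$ attributes needs more than $2^{n/2}$ leaves.

In this paper we give a monotone induction algorithm with a quasi-polynomial guarantee (Theorem 1). It applies whenever the classes are ordered by a sum of shallow quasi-monotone trees. This includes additive utility models, linear classifiers with nonnegative weights, ensembles of shallow monotone trees, and a single shallow quasi-monotone tree. Even for linear classifiers we know of no earlier bound that is subexponential in both $n$ and $N$. Theorem 2 shows that the bound cannot be made polynomial, and that a small number of leaves is no substitute for small depth.

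As an example, suppose a bank has rated $N$ clients with a scorecard that adds up points for many features. It wants a decision tree that reproduces all past ratings and never rates a better client lower, including clients not yet seen. A tree equivalent to the scorecard may be exponentially large. Theorem 1 provides a suitable tree of size quasi-polynomial in $N$, and the scorecard need not be known.

## 2 Scores and separating weights

Let $X=X_1\times\dots\times X_n$ be a product of linearly ordered sets, ordered coordinatewise. A *dataset* $\mathcal D=(D,\lambda)$ consists of a set $D\subset X$ of $N$ examples and a labeling $\lambda$ of $D$ onto $\{1,\dots,k\}$, with $k\ge2$. All datasets are monotone: $x\le y$ implies $\lambda(x)\le\lambda(y)$. We write $\log$ for the binary logarithm.

A *test* is a function $t(z)=[z_i\ge c]$ with values 0 and 1. Trees are binary, with tests at the inner nodes and numbers at the leaves. A *tree for* $\mathcal D$ agrees with $\lambda$ on $D$. A tree computing $f$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$ for all $x,y\in X$. Following [14], it is *quasi-monotone* if this holds whenever $x\le z\le y$ for some $z\in D$.

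**Definition 1** The dataset $\mathcal D$ *has a score of depth* $r$ if there is a finite sum $F$ of real-valued quasi-monotone trees, each of depth at most $r$, such that
$$\lambda(x)>\lambda(y)\ \Rightarrow\ F(x)>F(y)\qquad(x,y\in D).$$

There is no restriction on the number of trees or on the differences $F(x)-F(y)$. A function $\sum_i u_i(x_i)$ with nondecreasing $u_i$ agrees on $D$ with a constant plus a positive combination of tests. Additive models thus give scores of depth 1.

Our algorithm uses only one consequence of having a score. Call a pair of examples $(x,y)$ *critical* if $\lambda(x)>\lambda(y)$. A test $t$ *separates* $(x,y)$ if $t(x)=1$ and $t(y)=0$.

**Definition 2** *Separating weights* are numbers $p_x(t)\ge0$, one for each example $x$ and test $t$, such that
$$\sum_{t\text{ separates }(x,y)}\bigl(p_x(t)+p_y(t)\bigr)\ \ge\ 1\qquad\text{for every critical pair }(x,y).\tag{1}$$
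The *load* $\rho(\mathcal D)$ is the minimum of $\max_x\sum_t p_x(t)$ over all separating weights.

These weights resemble fractional certificates [1], except that the two members of a pair share the obligation (1). Every critical pair has a separating test, so $1/2\le\rho\le N$. A test that separates some pair agrees on $D$ with one whose threshold occurs in the data, so $nN$ tests suffice. Hence $\rho$ is the value of a linear program of polynomial size. Apart from nonnegativity it has at most $N^2$ constraints, so a basic optimal solution uses at most $N^2$ tests.

**Lemma 1** *If $\mathcal D$ has a score of depth $r$, then $\rho(\mathcal D)\le 2r\log N$.*

**Proof:** Thresholding each tree at each of its values, write $F$ as a constant plus $\sum_g w_g\,g$. Here $w_g>0$, and each $g$ is a quasi-monotone tree of depth at most $r$ with values 0 and 1.

Let $x,y\in D$ with $g(x)=1$ and $g(y)=0$. We claim that the paths of $x$ and of $y$ in $g$ each contain a test separating $(x,y)$. By quasi-monotonicity $g(x\vee y)=1$, so $x\vee y$ leaves the path of $y$ at some test $t$. Since $t(x\vee y)=\max(t(x),t(y))$, this test separates $(x,y)$. For the path of $x$, use $g(x\wedge y)=0$.

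Give each $g$ an independent exponential arrival time of rate $w_g$, and list the trees in order of arrival. For $x\in D$, consider the examples that agree with $x$ on all trees before $g$. Call $g$ *light for* $x$ if at most half of them also agree with $x$ on $g$. This set of examples always contains $x$, so at most $\log N$ trees are light for $x$. (This is the familiar halving argument; compare [6].) Put
$$p_x(t)=2\Pr[\,t\text{ is on the path of }x\text{ in some tree that is light for }x\,].$$
Then $\sum_t p_x(t)\le 2r\log N$.

Let $(x,y)$ be critical, and let $g$ be the first tree on which $x$ and $y$ differ. Each tree on which they differ is first with probability proportional to its weight. Since $F(x)>F(y)$, we have $g(x)=1$ and $g(y)=0$ with probability greater than $1/2$. Moreover $g$ is light for $x$ or for $y$, because they agree on all earlier trees. The claim now gives (1). □

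The next lemma finds one perturbation that limits the number of ties for a whole family of vectors. For a single vector, the argument is that of the random shifts used in graph decomposition [10, 13]. From now on,
$$L=\lceil 5\ln(4N)\rceil .$$

**Lemma 2** *Let $|I|\le N$, let $V\subset\mathbb Z^I$ be finite and nonempty, and let $h\ge\log(2(L+3)|V|)$ be an integer. There is a vector $\xi\in\{0,\dots,L\}^I$ with the following property: if $b\in\mathbb R^I$ and $\|b-v\|_\infty\le1$ for some $v\in V$, then $b+\xi$ attains its maximum in fewer than $h$ coordinates. Given $V$, such a $\xi$ can be found in polynomial time.*

**Proof:** Choose the $\xi_i$ independently with $\Pr[\xi_i\ge j]=(4/5)^j$ for $j=0,1,\dots$. For $v\in V$ and an integer $e$ with $\max v-1\le e\le\max v+L+1$, put $\tau_i=e-v_i-1$. Let $E(v,e)$ be the event that $\xi_i\ge\tau_i$ for at least $h$ indices, while $\xi_i\ge\tau_i+3$ for none.

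Condition on the set of indices with $\xi_i\ge\tau_i$. Each of them independently has $\xi_i\ge\tau_i+3$ with probability at least $(4/5)^3>1/2$. Hence $\Pr[E(v,e)]\le2^{-h}$. Also $\Pr[\xi_i>L]\le1/(4N)$. The expected number of events of these two kinds is at most $3/4$, so some $\xi$ avoids them all.

To find it, fix the coordinates one at a time, keeping the conditional expectation below 1. The conditional probabilities only involve counts of independent events, so they can be computed by dynamic programming.

Now let $\|b-v\|_\infty\le1$ and $e=\lfloor\max(b+\xi)\rfloor$. This $e$ is in the stated range. A maximizing coordinate has $\xi_i\ge e-b_i\ge\tau_i$, and every coordinate has $\xi_i<e+1-b_i\le\tau_i+3$. Since $E(v,e)$ does not occur, there are fewer than $h$ maximizers. □

The last lemma of this section is due to Ehrenfeucht and Haussler [7]. We include a proof, using the frequent variable of [8].

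**Lemma 3** *Let a Boolean function of $M$ variables be given by a DNF with at most $K$ terms and a CNF with at most $K$ clauses, both without negations, where $K\ge 2$. A tree for it with $(M+1)^{O(\log^2K)}$ leaves can be grown in time polynomial in $K$ and $M$ per node.*

**Proof:** At a node, call a term *live* if none of its variables has been set to 0. Call a clause *live* if none has been set to 1. If there is no live term or no live clause, the value is determined and we form a leaf.

Otherwise every live term shares an unset variable with every live clause. Every completion of the assignment satisfies a live term or falsifies a live clause. Considering a uniformly random completion, we see that some live term or clause has at most $\log(2K)$ unset variables. If it is a term, one of these variables occurs in at least a fraction $1/\log(2K)$ of the live clauses. Test that variable and mark its 1-branch. If it is a clause, proceed dually.

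The product of the numbers of live terms and live clauses starts at most at $K^2$ and never increases. Along a marked branch it is multiplied by at most $1-1/\log(2K)$. A path therefore has $O(\log^2K)$ marked branches. It has length at most $M$ and is determined by their positions. □

## 3 Monotone decision tree induction

We do not enforce monotonicity while growing the tree. Instead we define a rule that is monotone by construction, namely the sign of the value of a game, and show that this rule has a small tree.

Fix basic optimal separating weights and put $d=\lceil\rho(\mathcal D)\rceil$. Let $T$ consist of the tests that receive positive weight, together with the constant tests 0 and 1. Thus $M=|T|\le N^2+2$.

Fix $j\in\{2,\dots,k\}$. Let $P$ be the set of examples of class at least $j$, and let $Q=D\setminus P$. For $x\in P$ and $y\in Q$ define
$$s(x,y)=\begin{cases}-1&\text{if }\sum_{t\text{ separates }(x,y)}p_x(t)\ge 1/2,\\ +1&\text{otherwise.}\end{cases}$$
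In the second case the corresponding sum for $p_y$ exceeds $1/2$, by (1).

Add two dummy symbols, and write $P'=P\cup\{x_0\}$ and $Q'=Q\cup\{y_0\}$. Both sets have at most $N$ elements. Put $t(x_0)=0$ and $t(y_0)=1$ for all $t\in T$. For $x\in P$ and $y\in Q$, put
$$s(x,y_0)=1,\qquad s(x_0,y)=-1,\qquad s(x_0,y_0)=0.$$
Each element of $P'\cup Q'$ also receives a *bonus* $\beta\in[0,1/2]$, to be chosen in Lemma 5.

Let $z$ be any assignment of truth values to the tests in $T$ that gives the constants their own values. The zero-sum game $G(z)$ has two players, who move simultaneously.

- Max chooses $x\in P'$ and a test $t$ that is true in $z$.
- Min chooses $y\in Q'$ and a test $t'$ that is false in $z$.

Min then pays Max
$$s(x,y)+4d\,(1-t(y))-4d\,t'(x)+\beta_x-\beta_y.\tag{2}$$
Informally, Max claims that the input lies above $x$ and Min claims that it lies below $y$. Each uses a test to challenge the other's claim.

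Let $\mathrm{val}(z)$ be the value of $G(z)$ in mixed strategies, and put
$$f_j(z)=[\,\mathrm{val}(z)\ge0\,].$$
Each point of $X$ determines an assignment $z$, so $f_j$ is also a function on $X$. The algorithm is shown in Figure 1.

```
compute basic optimal separating weights
for j := 2 to k do
    choose the bonuses for the game of f_j      (Lemma 5)
    list a DNF and a CNF of f_j                 (Lemma 6)
    grow a tree for f_j                         (Lemma 3)
stack these trees to do a binary search over the classes
```
Figure 1: The induction algorithm

**Theorem 1** *For every monotone dataset $\mathcal D$ with $N$ examples, the deterministic algorithm of Figure 1 generates a monotone tree for $\mathcal D$ with at most*
$$2^{O(\rho(\mathcal D)^2\log^{12}N)}$$
*leaves. Its running time obeys a bound of the same form, plus a polynomial in $nN$. In particular, if $\mathcal D$ has a score of depth $r$, the tree has at most*
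$$2^{O(r^2\log^{14}N)}$$
*leaves.*

The constants are absolute, and the algorithm is given neither the score nor $r$. Attribute values are used only in comparisons, so they may be discrete or continuous. The proof rests on three lemmas.

**Lemma 4** *For any choice of bonuses, $f_j$ is monotone, equals 1 on $P$, and equals 0 on $Q$.*

**Proof:** Changing a test from false to true adds options for Max and removes options from Min. The payoff (2) does not depend on $z$, so the value cannot decrease.

Let $z$ be the assignment of some $x\in P$. Max plays $x$, chooses each test $t$ true at $x$ with probability $p_x(t)/d$, and puts the remaining probability on the constant 1. Every test available to Min has $t'(x)=0$. If Min chooses $y$ with $s(x,y)=-1$, then $t(y)=0$ with probability at least $1/(2d)$. Thus the first three terms of (2) have expected sum at least 1 against every $y$, and $\mathrm{val}(z)\ge1/2$. Symmetrically, $\mathrm{val}(z)\le-1/2$ on $Q$. □

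Fix a probability distribution on pairs $(y,t')\in Q'\times T$. The part of the expected payoff that depends on $x$ is
$$\mathbb E\,s(x,y)-4d\,\mathbb E\,t'(x)+\beta_x.\tag{3}$$
We call its maximizers in $P'$ the *best replies* to the distribution. Best replies in $Q'$ to a distribution on $P'\times T$ are defined symmetrically.

**Lemma 5** *There are bonuses and an integer $h=O(d\log^4N)$ such that every distribution, of either player, has fewer than $h$ best replies. They can be found in time $2^{O(d\log^4N)}$.*

**Proof:** By symmetry it suffices to choose the bonuses on $P'$. For a distribution on $Q'\times T$ put
$$B_x=\mathbb E\,s(x,y)-\min\{3,\ 4d\,\mathbb E\,t'(x)\}.$$
If $4d\,\mathbb E\,t'(x)\ge3$, both (3) and $B_x+\beta_x$ are at most $-3/2$. Otherwise they are equal, and for $x_0$ they are at least $-1$. So the best replies are exactly the maximizers of $B+\beta$.

We approximate $B$ by sampling, as in [2, 11]. Let $\delta=1/(8L)$ and draw
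$$m=\lceil1600\,dL^2\ln(5N)\rceil$$
independent pairs $(y,t')$. Fix $x$. The variable $Y=4d\,t'(x)$ takes the values 0 and $4d$. If $\mathbb EY\le3$, its variance is at most $12d$. By Bernstein's inequality, its sample mean then errs by more than $\delta$ with probability at most
$$2\exp\bigl(-m\delta^2/(25d)\bigr)\le 2/(5N).$$
If $\mathbb EY>3$, comparison with the case $\mathbb EY=3$ gives the same bound for the probability that the sample mean is below $3-\delta$. The bound also holds for an error of more than $\delta$ in the sample mean of $s(x,y)\in[-1,1]$.

By a union bound, some sample has an empirical vector $\hat B$ with $\|\hat B-B\|_\infty\le2\delta$. Let $V$ consist of the vectors $2L\hat B$ for all sequences of $m$ pairs, rounded to the nearest integers. Then $|V|\le(NM)^m$, and every $2LB$ is within distance 1 of $V$. Apply Lemma 2 and put $\beta=\xi/(2L)$. This gives $h=O(m\log N)=O(d\log^4N)$. □

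**Lemma 6** *With these bonuses, $f_j$ has a DNF and a CNF without negations, each with $N^{O(h)}$ terms or clauses. They can be listed in time $N^{O(h)}$.*

**Proof:** The payoff (2) is a function of $(x,y,t')$ plus a function of $(t,y)$. A mixed strategy of Max therefore matters only through its marginals $\mu$ on $P'$ and $u$ on $T$. Consequently $\mathrm{val}(z)$ is the maximum of
$$\sum_x\mu_x\beta_x+\theta-4d\,\eta\tag{4}$$
over probability vectors $\mu,u$ and real numbers $\theta,\eta$, subject to
$$\theta\le\sum_x\mu_x s(x,y)+4d\sum_t u_t(1-t(y))-\beta_y\qquad(y\in Q'),\tag{5}$$
$$\eta\ge\sum_x\mu_x t(x)\quad\text{and}\quad u_t=0\qquad(t\text{ false in }z).\tag{6}$$
The feasible region contains no line, so the maximum is attained at a vertex. Such a vertex has three properties.

(i) Fewer than $h$ of the $\mu_x$ are positive. Indeed, each such $x$ is a best reply to a fixed optimal strategy of Min.

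(ii) Fewer than $h$ of the constraints (5) are tight. Indeed, each such $y$ is a best reply to $(\mu,u)$.

(iii) At most $h$ of the $u_t$ are positive. The positive $u_t$ occur in at most $h$ tight constraints, namely those in (ii) and $\sum_tu_t=1$. If there were more than $h$ of them, we could move $u$ a little in two opposite directions and remain feasible. This is impossible at a vertex.

The vertex is therefore obtained as follows. Choose at most $2h+1$ variables, including $\theta$ and $\eta$, and set the others to zero. Then solve a nonsingular square system of equations taken from (5), the inequalities in (6), and the two normalizations. Over all $z$ together there are at most $N+M+2$ variables and $N+M+2$ equations to choose from. This gives a list of $N^{O(h)}$ candidate points that *does not depend on $z$*.

Keep the candidates for which $\mu$ and $u$ are probability vectors, (5) holds, and (4) is nonnegative. For each of them form the conjunction of all tests $t$ with
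$$u_t>0\qquad\text{or}\qquad\sum_x\mu_xt(x)>\eta.$$
This conjunction is true in $z$ exactly when the candidate satisfies (6). The disjunction of these conjunctions is thus true exactly when $\mathrm{val}(z)\ge0$.

Interchanging the players expresses $\mathrm{val}(z)<0$ as a disjunction of $N^{O(h)}$ conjunctions of negated tests. Its negation is the required CNF. □

**Proof of Theorem 1:** By Lemmas 5 and 6, Lemma 3 applies to each $f_j$ with $\log K=O(d\log^5N)$ and $M\le N^2+2$. It gives a tree with $2^{O(d^2\log^{11}N)}$ leaves.

To classify a point, do a binary search over the classes, using the tree for $f_j$ to decide whether the class is at least $j$. By Lemma 4, every example receives its own class.

Let $x\le y$ be points of $X$. Either their searches coincide, or they first differ at some $f_j$. In the latter case $f_j(x)=0$ and $f_j(y)=1$, since $f_j$ is monotone. Then $x$ receives a class below $j$, and $y$ a class at least $j$. So the combined tree is monotone.

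A search uses at most $\lceil\log k\rceil\le\lceil\log N\rceil$ trees, and $d\le2\rho$. This gives the first bound on the size. The running time follows from Lemmas 3, 5 and 6. Lemma 1 gives the second bound. □

## 4 Complexity of generating monotone trees

We now show that the main limitations of Theorem 1 belong to the problem and not to the algorithm.

**Theorem 2** *For each of the following statements there are arbitrarily large two-class datasets with Boolean attributes for which it holds.*

*a) The dataset has a score of depth 2, and every monotone tree for it has $N^{\Omega(\log N)}$ leaves.*

*b) There is a quasi-monotone tree for the dataset of depth $O(\log N)$, and every monotone tree for it has $N^{\Omega(\log N)}$ leaves.*

*c) There is a quasi-monotone tree for the dataset with $N+1$ leaves, and every monotone tree for it has $2^{\Omega(N^{1/3})}$ leaves.*

In this section the classes are called 0 and 1. A tree with these values is a quasi-monotone tree for $\mathcal D$ exactly when it is 1 above every example of class 1 and 0 below every example of class 0.

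A set $U\subset\{0,1\}^C$ is *$\ell$-universal* if every pattern on at most $\ell$ coordinates occurs in it. Random choice and a union bound give such a set with $O(2^\ell\ell\log|C|)$ elements; see [9].

**Lemma 7** *Let $U\subset\{0,1\}^C$ be $\ell$-universal, and let $H\ge\ell$. Let $g$ be a monotone Boolean function of variables $v_{c,0},v_{c,1}$, for $c\in C$. Suppose $g=1$ at the point $v_{c,i}=[i=\sigma_c]$ for each $\sigma\in U$. If $g$ has a tree with fewer than $\binom H\ell$ leaves, then $g=1$ at some point with at most $H$ ones.*

**Proof:** We may assume that no path tests a variable twice. Call $v_{c,0}$ and $v_{c,1}$ partners. Walk down the tree, answering 1 whenever the partner of the tested variable has been answered 0. Take all other answers from a string of length $H$ with exactly $\ell$ zeros.

If none of these strings sufficed to reach a leaf, they would lead to $\binom H\ell$ disjoint subtrees. So one of them reaches a leaf. Its path has at most $\ell$ zeros, all in different pairs, and at most $(H-\ell)+\ell=H$ ones.

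Setting the untested variables to 1 gives a point above one of the given points, by universality. The leaf therefore has value 1. Now set the untested variables to 0. □

**Proof of Theorem 2:** a) Let $|C|=2^\ell$, and let $U$ be a universal set of the size given above. The points of Lemma 7 form class 1. For each $c$, the point whose only zeros are $v_{c,0}$ and $v_{c,1}$ has class 0. Then $N=2^{\Theta(\ell)}$, and $\sum_c(v_{c,0}\vee v_{c,1})$ is a score of depth 2.

Every point with fewer than $|C|$ ones lies below an example of class 0. By Lemma 7, a monotone tree needs at least $\binom{2^\ell-1}{\ell}=2^{\Omega(\ell^2)}$ leaves.

b) Let $C=\{0,1\}^{4\ell}$, and take $U$ as before. There are $4\ell$ *address* attributes. For each $c\in C$ there is also a *block* of four attributes $v_{c,i,j}$, with $i,j\in\{0,1\}$. For each $\sigma\in U$ take the following examples.

- For each address $a$ with $\ell$ ones, an example of class 1 in which $v_{c,i,j}=1$ exactly when $c\ge a$ and $i=\sigma_c$.
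- For each address $b$ with $3\ell$ ones, an example of class 0 in which $v_{c,i,j}=0$ exactly when $c\le b$ and $j=\sigma_c$.

Again $N=2^{\Theta(\ell)}$. The tree that reads the address $c$ and returns $\bigwedge_j\bigvee_i v_{c,i,j}$ is a quasi-monotone tree for this dataset, of depth $4\ell+4$.

Let $H$ be the largest integer below $\frac12(3/2)^\ell$, with $\ell$ large. Suppose a monotone tree for the dataset has fewer than $\binom H\ell$ leaves.

Fix an address $a$ with $\ell$ ones, set the blocks with $c\not\ge a$ to 0, and identify $v_{c,i,0}$ with $v_{c,i,1}$. Lemma 7 gives a point of value 1 with address $a$ whose other ones lie in a set $S_a$ of at most $H$ blocks $c\ge a$. Dually, for each address $b$ with $3\ell$ ones there is a point of value 0 with address $b$ whose other zeros lie in a set $S'_b$ of at most $H$ blocks $c\le b$. If $a\le b$, monotonicity forces $S_a\cap S'_b\ne\emptyset$.

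We finish with a counting argument of the kind used for transitive-closure spanners [4]. Choose such a pair $a\le b$ uniformly at random. Given $a$, a block $c\in S_a$ with at least $2\ell$ ones satisfies $c\le b$ with probability at most
$$\binom{2\ell}{\ell}\Big/\binom{3\ell}{\ell}\le(2/3)^\ell.$$
Given $b$, the same bound holds for the probability that a block $c\in S'_b$ with at most $2\ell$ ones satisfies $c\ge a$. Hence $1\le2H(2/3)^\ell<1$, a contradiction. So at least $\binom H\ell=2^{\Omega(\ell^2)}$ leaves are needed.

c) Let $q$ be prime. Let $a,b$ range over the $q^2$ points of the affine plane of order $q$, let $\Lambda$ range over its $q(q+1)$ lines, and let $1\le i,j\le q$. The attributes are $u_a$, $v_{i,a}$ and $w_{a,j}$. There are two kinds of example.

- Example $(a,i)$ has class 1. Its ones are $u_a$, the $v_{i,b}$ with $b\ne a$, and $w_{a,1},\dots,w_{a,q}$.
- Example $(\Lambda,j)$ has class 0. Its zeros are the $u_b$ with $b\notin\Lambda$, all $v_{i,b}$ with $b\in\Lambda$, and the $w_{b,j}$ for all $b$.

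Thus $N=2q^3+q^2$. Consider the tree that searches for the first $a$ with $u_a=1$ and then returns
$$\bigvee_i v_{i,a}\ \vee\ \bigwedge_j w_{a,j}.$$
It returns 0 if there is no such $a$, and it has $q^2(2q+1)+1=N+1$ leaves. Above $(a',i)$ the search succeeds, and either $a\neq a'$ and $v_{i,a}=1$, or $a=a'$ and all $w_{a,j}=1$. Below $(\Lambda,j)$, any $a$ found is on $\Lambda$, and the result is 0. So this is a quasi-monotone tree for the dataset.

Suppose a monotone tree for the dataset has fewer than $2^{q/2}$ leaves. After fixing any attributes, the remaining tree has a leaf at depth less than $q/2$. We use this twice.

First fix $a$. Set $u_a$ and all $w_{a,j}$ to 1, leave the $v_{i,b}$ with $b\ne a$ free, and set everything else to 0. The path to a shallow leaf avoids some index $i$ altogether. That leaf contains a point above $(a,i)$, so it has value 1. Let $z_a$ be its least point. The ones of $z_a$ are $u_a$, the $w_{a,j}$, and fewer than $q/2$ attributes $v_{i,b}$ with $b\neq a$.

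Call $a$ *clear* on a line through it if the line contains none of these points $b$. Each $b$ excludes one line, so $a$ is clear on more than half of its lines. By averaging, some line $\Lambda$ has more than $q/2$ clear points.

Now fix the $u$ and $v$ attributes as in the examples $(\Lambda,j)$, and leave the $w$ attributes free. The path to a shallow leaf avoids some index $j$ and some clear point $a$. The leaf thus contains a point below $(\Lambda,j)$ and a point above $z_a$. It would have to take both values, which is impossible. □

## 5 Discussion

We have shown that a single monotone tree of quasi-polynomial size can reproduce, on any set of examples, the classification made by an additive monotone model or an ensemble of shallow monotone trees. Taking the distinct scores as classes, it can even reproduce the scores. The guarantee depends only on $N$ and the load, which can be computed by linear programming before any tree is grown.

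The results also determine, up to the power of $\log N$ in the exponent, the cost of the repair proposed in [12, 14] for trees of logarithmic depth. In the worst case it lies between $N^{\Omega(\log N)}$ and $N^{(\log N)^{O(1)}}$. Without a bound on depth the cost can be exponential, so the similarity in size observed in [14] does not hold in general.

The exponents in Theorem 1 are far too large for practical use. The tree may also be larger than the dataset, so we make no claim about its accuracy on unseen examples. The dataset in the Introduction has a score of depth $q$, which shows that the exponent must grow at least linearly with $r$; our bound is quadratic. We do not know whether scores of depth 1 always admit monotone trees of polynomial size. Finally, small load is only a sufficient condition. Whether a monotone tree can always be generated in time quasi-polynomial in the input size and the size of the smallest one remains open.
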